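# A SHORT PROOF OF THE DIFFERENTIABILITY CRITERION AND FIRST ORDER CONDITIONS FOR A NONSMOOTH DISCRETIZED OPTIMAL CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be symmetric positive definite, $D$ positive diagonal, and $\lambda>0$. X. Chen characterized the controls $u$ at which the solution $y(u)$ of $Ay+\lambda D\max(0,y)=Nu$ is differentiable. For a strictly convex quadratic tracking cost with upper bounds on the control, she deduced that such a control is locally optimal exactly when it satisfies the first order conditions. We give a short, self-contained proof of these results under the same hypotheses. The criterion is sufficient because the state is unique, and necessary because a differentiable function has zero derivative at a minimum.

**Key words.** nonsmooth equation, solution function, differentiability, optimal control, first order condition

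**AMS subject classifications.** 49K20, 49J52, 90C46

## 1. Introduction

A model problem in the control of nonsmooth elliptic equations is

$$
\begin{aligned}
&\text{minimize}\quad \frac12\int_\Omega (y-y_d)^2\,d\omega+\frac\alpha2\int_\Omega (u-u_d)^2\,d\omega\\
&\text{subject to}\quad -\triangle y+\lambda\max(0,y)=u \ \text{ in }\Omega,\qquad y=g\ \text{ on }\partial\Omega,\qquad u\le q.
\end{aligned}\tag{1.1}
$$

The subject of this paper is the discrete version studied by Chen [2]:

$$
\begin{aligned}
&\text{minimize}\quad f(y,u):=\frac12(y-y_d)^TH(y-y_d)+\frac\alpha2(u-u_d)^TM(u-u_d)\\
&\text{subject to}\quad Ay+\lambda Dy^+=Nu,\qquad u\le b,
\end{aligned}\tag{1.2}
$$

where $y^+=\max(0,y)$. We keep the hypotheses of [2] throughout. The constants $\alpha$ and $\lambda$ are positive, $A,D,H\in R^{n\times n}$ and $M\in R^{m\times m}$ are symmetric positive definite, and $D$ is diagonal. The data $N\in R^{n\times m}$, $y_d\in R^n$, and $u_d,b\in R^m$ are arbitrary.

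The state equation in (1.2) says that $y$ is a critical point of the strongly convex $C^1$ function
$$
y\mapsto \tfrac12y^TAy+\tfrac\lambda2(y^+)^TDy^+-y^TNu .
$$
It therefore has exactly one solution $y(u)$ for each $u\in R^m$, and eliminating the state gives

$$
\text{minimize}\quad\theta(u):=f(y(u),u)\qquad\text{subject to}\quad u\le b.\tag{1.3}
$$

Write $E(y)$ for the diagonal matrix with $i$th entry $1$ if $y_i>0$ and $0$ otherwise, so that $y^+=E(y)y$. The first order, or Karush–Kuhn–Tucker (KKT), systems attached in [2] to (1.2) and (1.3) are

$$
\begin{pmatrix}H(y-y_d)+(A+\lambda DE(y))s\\ \alpha M(u-u_d)-N^Ts+t\\ Ay+\lambda Dy^+-Nu\\ \min(t,b-u)\end{pmatrix}=0\tag{1.4}
$$

and

$$
\begin{pmatrix}\big((A+\lambda DE(y(u)))^{-1}N\big)^TH(y(u)-y_d)+\alpha M(u-u_d)+t\\ \min(t,b-u)\end{pmatrix}=0.\tag{1.5}
$$

The main theorem of [2], Theorem 2.1, states that $y(\cdot)$ is differentiable at $u$ exactly when $(A+\lambda DE(y(u)))^{-1}N$ has a zero row for each zero component of $y(u)$. At such controls, local optimality is equivalent to the first order conditions [2, Theorems 3.2 and 3.3].

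The proof of sufficiency in [2] uses a Lipschitz estimate for $y(\cdot)$, the implicit function theorem, and a contradiction argument with principal submatrices of $(A+\lambda DE(y(u)))^{-1}$. The proof of necessity introduces an auxiliary nonsmooth equation and identifies its solution with the directional derivative. It then compares the directions $h$ and $-h$ and ends with a second contradiction argument.

The closest later work, and the shortest argument for such a criterion known to us, is that of Christof, Clason, Meyer, and Walther [3, Theorem 2.2 and Corollary 2.3]. They treat the partial differential equation with controls in $L^2(\Omega)$, where Gâteaux differentiability means that the zero set of the state has measure zero. They also derive the nonsmooth equation for the directional derivative, but conclude more quickly by adding the equations for $h$ and $-h$. The papers [4, 5] follow the same route.

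Our proof does without that equation. For sufficiency, we check that the obvious linear candidate solves the state equation. For necessity, we replace $y^+$ by a linear lower bound, which turns the state equation into a linear inequality that is tight at the given control. Thus the criterion needs no continuity estimate for $y(\cdot)$, no implicit function theorem, and no directional derivative or chain rule for a nonsmooth map. States with and without zero components are treated together. Section 2 contains this proof, and section 3 derives the optimality results of [2] from it.

The theorems are Chen's, and the tools are familiar. Fixing a sign pattern and appealing to uniqueness is standard for piecewise smooth equations; see, for instance, [1]. Differentiability of a maximum or minimum at a tie is a classical topic in complementarity theory [6, 7]. The two slopes that we use at the kink also define the left and right generalized derivatives in [5]. Our contribution is the shorter argument.

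Vector inequalities, maxima, and minima are taken componentwise, and $e_i$ denotes the $i$th unit vector. For a matrix $S$, the condition $S_{\mathcal K}=0$ means that every row of $S$ with index in $\mathcal K$ is zero. In particular, it holds when $\mathcal K=\emptyset$.

## 2. Differentiability

Put
$$
F(y,u)=Ay+\lambda Dy^+-Nu,\qquad \mathcal K(y)=\{\,i\mid y_i=0\,\}.
$$
To a control $\bar u\in R^m$ we associate
$$
\bar y=y(\bar u),\qquad \mathcal K=\mathcal K(\bar y),\qquad \bar E=E(\bar y),\qquad B=A+\lambda D\bar E,\qquad S=B^{-1}N.
$$
The matrix $B$ is symmetric positive definite. The state equation at $\bar u$ reads $B\bar y=N\bar u$, so $\bar y=S\bar u$.

**THEOREM 2.1** (Chen [2, Theorem 2.1]).

(i) *$F$ is differentiable at $(y,u)$ exactly when $\mathcal K(y)=\emptyset$, and then $F'(y,u)=(A+\lambda DE(y),\,-N)$.*

(ii) *$y(\cdot)$ is differentiable at $\bar u$ exactly when*
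$$
S_{\mathcal K}=0.\tag{2.1}
$$
*When this holds, $y(u)=Su$ for all $u$ near $\bar u$, and so $y'(\bar u)=S$.*

*Proof.* (i) The component $F_i$ is a linear function plus $\lambda D_{ii}y_i^+$, where $\lambda D_{ii}>0$. The function $y_i\mapsto y_i^+$ is differentiable exactly when $y_i\neq0$, with derivative $E_{ii}(y)$.

(ii) Assume (2.1). For $u$ near $\bar u$, each $(Su)_i$ has the same sign as $(S\bar u)_i=\bar y_i$. For $i\notin\mathcal K$ this is the continuity of a linear map, and for $i\in\mathcal K$ both numbers are zero. Hence $E(Su)=\bar E$ and
$$
F(Su,u)=BSu-Nu=0.
$$
Since the state is unique, $y(u)=Su$.

Conversely, assume that $y'(\bar u)$ exists. Let $P=\sum_{i\in\mathcal K}e_ie_i^T$, and let $W$ be either $\bar E$ or $\bar E+P$. Then $W$ is diagonal with entries in $\{0,1\}$, so $z^+\ge Wz$ for every $z\in R^n$. Equality holds for $z=\bar y$ because $P\bar y=0$. The state equation now gives
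$$
Nu-(A+\lambda DW)\,y(u)=\lambda D\big(y(u)^+-Wy(u)\big)\ \ge\ 0\qquad\text{for all }u\in R^m,\tag{2.2}
$$
with equality at $\bar u$. Each component of the left side is differentiable at $\bar u$ and has a minimum there, so its derivative vanishes. For the two choices of $W$, this says
$$
B\,y'(\bar u)=N\qquad\text{and}\qquad (B+\lambda DP)\,y'(\bar u)=N.
$$
The first equation gives $y'(\bar u)=S$. Subtracting it from the second gives $PS=0$, which is (2.1). ∎

*Example 2.1* (from [2]). Take $\lambda D=I$,
$$
A=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad N=\begin{pmatrix}3\\-1\end{pmatrix}.
$$
If $\bar u>0$, then $\bar y=(\bar u,0)^T$, $\mathcal K=\{2\}$, and $S=(1,0)^T$. Thus $y(\cdot)$ is differentiable at $\bar u$, although $F$ is not differentiable at $(\bar y,\bar u)$. If $\bar u=0$, then $\mathcal K=\{1,2\}$ and $S=(5/3,1/3)^T$, so (2.1) fails.

The next lemma is proved in [2] with a Schur complement. We do not need it, but it too has a direct proof. Recall that the generalized Jacobian $\partial\max(0,y)$ consists of the diagonal matrices with entries in $[0,1]$ that agree with $E(y)$ outside $\mathcal K(y)$.

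**LEMMA 2.2.** *Let $y\in R^n$ and $V=(A+\lambda DE(y))^{-1}N$. If $V_{\mathcal K(y)}=0$, then $(A+\lambda DW)^{-1}N=V$ for every $W\in\partial\max(0,y)$.*

*Proof.* The hypothesis gives $(W-E(y))V=0$. Hence $(A+\lambda DW)V=N$, and $A+\lambda DW$ is positive definite. ∎

## 3. First order conditions

We retain the notation attached to $\bar u$ and define
$$
\bar s=-B^{-1}H(\bar y-y_d),\qquad \bar t=N^T\bar s-\alpha M(\bar u-u_d).\tag{3.1}
$$
Since $B$ is symmetric,
$$
-\bar t=S^TH(\bar y-y_d)+\alpha M(\bar u-u_d).\tag{3.2}
$$
The results below carry the same numbers as in [2].

**THEOREM 3.1.** *A point $(y,\bar u,s,t)$ solves (1.4) if and only if $y=\bar y$, $s=\bar s$, and $(\bar u,t)$ solves (1.5). In that case $t=\bar t$.*

*Proof.* Read in turn, the third, first, and second rows of (1.4) say that $y=\bar y$, $s=\bar s$, and $t=\bar t$. By (3.2), the first row of (1.5) also says that $t=\bar t$. The last rows of the two systems coincide. ∎

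Both systems therefore reduce to $\min(\bar t,b-\bar u)=0$, and we call $\bar u$ a KKT point when this holds. For $\bar u\le b$, an equivalent condition is
$$
\bar t^{\,T}(u-\bar u)\le0\qquad\text{for all }u\le b.\tag{3.3}
$$
Indeed, at a KKT point $\bar t^{\,T}(u-\bar u)=\bar t^{\,T}(u-b)\le0$. Conversely, the choices $u=\bar u-e_j$ in (3.3) give $\bar t\ge0$. The choice $u=b$ then forces every product $\bar t_j(b_j-\bar u_j)$ to vanish.

**THEOREM 3.2.** *Let $(\bar y,\bar u,\bar s,\bar t)$ solve (1.4). Every feasible point $(y,u)\ne(\bar y,\bar u)$ of (1.2) satisfies*
$$
f(y,u)>f(\bar y,\bar u)+\lambda\big(D(E(y)-\bar E)y\big)^T\bar s.\tag{3.4}
$$
*If (2.1) also holds, then $(\bar y,\bar u)$ is a strict local minimizer of (1.2).*

*Proof.* As in [2], we compare $f$ with its tangent plane. By (3.1), the gradient of $f$ at $(\bar y,\bar u)$ is $(-B\bar s,\ N^T\bar s-\bar t)$. Strict convexity of $f$, the equation $B\bar y=N\bar u$, and (3.3) give
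$$
f(y,u)-f(\bar y,\bar u)\ >\ \bar s^{\,T}(Nu-By)-\bar t^{\,T}(u-\bar u)\ \ge\ \bar s^{\,T}(Nu-By).
$$
By the state equation, $Nu-By=\lambda D(E(y)-\bar E)y$, which proves (3.4). If (2.1) holds and $u$ is near $\bar u$, then $y=Su$ by Theorem 2.1. Hence $Nu-By=0$ and $f(y,u)>f(\bar y,\bar u)$. ∎

**THEOREM 3.3.** *If $\bar u$ is a local minimizer of (1.3) and (2.1) holds, then $(\bar u,\bar t)$ solves (1.5).*

*Proof.* Theorem 2.1, the chain rule, and (3.2) give $\nabla\theta(\bar u)=-\bar t$. For each $u\le b$, the segment from $\bar u$ to $u$ is feasible, so $\nabla\theta(\bar u)^T(u-\bar u)\ge0$. This is (3.3). ∎

When the desired state is attained, condition (2.1) can be dropped.

**COROLLARY 3.4.** *Let $\bar u\le b$ and $y(\bar u)=y_d$. Then $\bar t=-\alpha M(\bar u-u_d)$, and the following are equivalent.*

1. *$\bar u$ is a KKT point.*
2. *$\bar u$ is a global minimizer of (1.3), that is, $(\bar y,\bar u)$ is a global minimizer of (1.2).*
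3. *$\bar u$ is a local minimizer of (1.3).*

*Proof.* By (3.1), $\bar s=0$ and $\bar t$ has the stated value. Thus (3.4) shows that 1 implies 2. Clearly 2 implies 3.

Assume 3, and put $z=y(u)-\bar y$. Subtract the state equations for $u$ and $\bar u$, and multiply by $z^T$. Since $D$ is positive diagonal and $\max(0,\cdot)$ is nondecreasing, we get
$$
z^TAz\le z^TN(u-\bar u).
$$
Hence $\|z\|=O(\|u-\bar u\|)$, and the first term $\frac12z^THz$ of $\theta(u)$ is $O(\|u-\bar u\|^2)$. So $\theta$ is differentiable at $\bar u$ with gradient $\alpha M(\bar u-u_d)=-\bar t$. Now (3.3) follows as in Theorem 3.3. ∎

## 4. Final remarks

The proof of Theorem 2.1 uses less than its hypotheses provide. Symmetry and definiteness of $A$ serve only to make the state equation uniquely solvable and $B$ invertible, so the theorem holds whenever these two properties do. Moreover, (2.2) can be differentiated along one coordinate line at a time. Hence the mere existence of the $m$ partial derivatives of $y(\cdot)$ at $\bar u$ implies (2.1), and with it the linearity of $y(\cdot)$ near $\bar u$.

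All results here concern the discrete problem. The sign argument in Theorem 2.1 relies on the state having finitely many components, and we make no claim about (1.1).

## REFERENCES

[1] L. Baumgärtner and F. Bethke, *Computation of generalized derivatives for abs-smooth functions by backward mode algorithmic differentiation and implications to deep learning*, arXiv:2407.09639, 2024.

[2] X. Chen, *First order conditions for nonsmooth discretized constrained optimal control problems*, SIAM J. Control Optim., 42 (2004), pp. 2004–2015.

[3] C. Christof, C. Clason, C. Meyer, and S. Walther, *Optimal control of a non-smooth semilinear elliptic equation*, Math. Control Relat. Fields, 8 (2018), pp. 247–276; arXiv:1705.00939.

[4] V. H. Nhu, *On the no-gap second-order optimality conditions for a non-smooth semilinear elliptic optimal control*, arXiv:2009.12124, 2020.

[5] V. H. Nhu and N. H. Son, *Optimality conditions in terms of Bouligand generalized differentials for a nonsmooth semilinear elliptic optimal control problem with distributed and boundary control pointwise constraints*, arXiv:2311.15669, 2023.

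[6] J.-S. Pang, *Newton's method for B-differentiable equations*, Math. Oper. Res., 15 (1990), pp. 311–341.

[7] R. Sznajder and M. S. Gowda, *Nondegeneracy concepts for zeros of piecewise smooth functions*, Math. Oper. Res., 23 (1998), pp. 221–238.
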